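# Disk and non-disk outputs of the proximal mapping for the numerical radius in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apply the proximal mapping for the numerical radius, with weight $\lambda$ on the quadratic term, to a uniformly random complex $n$-by-$n$ matrix of unit Frobenius norm. We locate, up to a power of $\log n$, the weight beyond which the outputs cease to be disk matrices. With probability tending to one, the output is a nonzero disk matrix throughout an interval $\lambda_0<\lambda\le\frac87\lambda_0$, where $\lambda_0$ has order $n^{-1/2}$, and it is nonsingular, hence not a disk matrix, for all $\lambda\ge n^{-1/2}(\log n)^{51}$. In the first range the active eigenvalues have multiplicity proportional to $n$, so the outputs are not strongly certified.

## 1 Introduction

The field of values of a matrix $A$ in the space $\mathbf M^n$ of complex $n$-by-$n$ matrices consists of the numbers $u^*Au$, for unit vectors $u$. Their largest modulus is the numerical radius $r(A)$. We call $A$ a *disk matrix* when its field of values is a disk centered at zero. Equivalently, the largest eigenvalue of $\bar wA+wA^*$ is the same for all $w$ in the unit circle $\mathbf T$.

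Disk matrices are singular, so a Gaussian matrix is almost surely not one, although its field of values is nearly circular [5, 2]. Lewis and Overton [13] found that they nevertheless arise frequently as minimizers of the numerical radius, and used partial smoothness to show that they can occur with positive probability. Han and Lewis [11] then studied the model problem
$$\operatorname{prox}_r(Y)=\operatorname{argmin}\{r(A)+\lambda\|A-Y\|^2 : A\in\mathbf M^n\},$$
where $\|\cdot\|$ is the Frobenius norm, $Y$ is a Gaussian matrix rescaled to norm one, and $\lambda=\frac34$. Many of their outputs were disk matrices. All of these were *strongly certified*, which requires in particular that the largest eigenvalue above be simple. They also noticed a rank property in the semidefinite representation due to Mathias [14] and Ando [1],
$$r(A)=\min_{Z=Z^*}\lambda_{\max}(\Phi_A(Z)),\qquad \Phi_A(Z)=\begin{bmatrix}Z&A\\A^*&-Z\end{bmatrix}.$$
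For disk outputs, at the computed minimizer $Z$ (an *SDP-representor*), the largest eigenvalue had multiplicity exceeding $n$.

Han and Lewis remark that the proportion of disks depends on $\lambda$. Partial smoothness is a local property and does not estimate this proportion, and we know of no earlier result on its behavior for large $n$. We prove the following.

**Theorem 1.1.** *Let $Y$ be uniformly distributed on the unit sphere of $\mathbf M^n$. There is an absolute constant $c>0$ such that, with probability tending to one as $n\to\infty$, the matrix $A=\operatorname{prox}_r(Y)$ has the following properties, simultaneously for all $\lambda>0$.*

*(a) $A=0$ exactly when $\lambda\le\lambda_0$, where $\lambda_0=\lambda_0(Y)$ satisfies $0.25\le\lambda_0\sqrt n\le0.6$.*

*(b) If $\lambda_0<\lambda\le\frac87\lambda_0$, then $A$ is a disk matrix. The largest eigenvalue of $\bar wA+wA^*$ has multiplicity at least $cn$ for every $w\in\mathbf T$, and that of $\Phi_A(Z)$ has multiplicity at least $(1+c)n$ for every SDP-representor $Z$.*

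*(c) If $\lambda\ge n^{-1/2}(\log n)^{51}$, then $A$ is nonsingular, and hence is not a disk matrix.*

Thus, for any fixed $\lambda$, including the value used in [11], the proportion of disks tends to zero. For suitable $\lambda$ of order $n^{-1/2}$ it tends to one, but the outputs then lie outside the manifold of strongly certified matrices.

The theorem is asymptotic. Its constants are not optimized, and it says nothing about dimensions accessible to experiment. It also leaves open the polylogarithmic range between (b) and (c).

Section 3 proves (b), by combining a deterministic test for the disk property with a consequence of rotational symmetry. Part (c) is harder. The output has no density, so the usual estimates for smallest singular values do not apply. Sections 4 to 6 develop a substitute, using the central path of the semidefinite program.

## 2 Projections and the semidefinite program

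We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$, and denote the spectral and trace norms by $\|\cdot\|_2$ and $\|\cdot\|_1$. The norm $r^*$ dual to $r$ satisfies $\|\cdot\|_1\le r^*\le2\|\cdot\|_1$, because $r\le\|\cdot\|_2\le2r$. Throughout, $n$ is large and implied constants are absolute.

Given $\rho>0$, define
$$S(A,Z)=\rho I-\Phi_A(Z),\qquad Q_A(w)=2\rho wI-A-w^2A^*,\qquad q_w(v)=\begin{bmatrix}wv\\v\end{bmatrix}.$$
For $w\in\mathbf T$, the matrix $F_A(w)=\bar wQ_A(w)$ is Hermitian, and it is positive semidefinite when $r(A)\le\rho$. Direct multiplication gives
$$Q_A(w)v=[\,I\ \ wI\,]\,S\,q_w(v)\quad(w\in\mathbf C),\qquad v^*F_A(w)v=q_w(v)^*S\,q_w(v)\quad(w\in\mathbf T).\tag{2.1}$$

We realize the input as $Y=G/\|G\|$, where $G$ has density proportional to $e^{-n\|G\|^2}$. Let $P_\rho$ be the Euclidean projection onto the ball $\{r\le\rho\}$, and set
$$\eta=(\log n)^{-10}.$$

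**Theorem 2.2.** *With probability tending to one, the following hold.*

*(a) For all $0<\rho\le\frac15$, the matrix $P_\rho G$ has the properties in Theorem 1.1(b).*

*(b) For all $\sqrt2-\eta^2\le\rho\le\frac32$, we have $\sigma_{\min}(P_\rho G)\ge n^{-257}$.*

Uniformity in $\rho$ will come from the inequality
$$\|P_\rho G-P_{\rho'}G\|\le\frac{2\|G\|\,|\rho-\rho'|}{\max\{\rho,\rho'\}},\tag{2.3}$$
which holds because $P_\rho G=\rho P_1(G/\rho)$, and $P_1$ is nonexpansive and fixes zero.

We can write $G=(H_1+iH_2)/\sqrt2$, for independent matrices $H_1,H_2$ from the Gaussian unitary ensemble. The following known properties hold with probability tending to one.

- **(G1)** $\|G\|\le1.01\sqrt n$, $\|G\|_2\le3$, and $\|G\|_1\ge0.84\sqrt n\,\|G\|$.
- **(G2)** $0.41^2I\preceq G^*G+GG^*\preceq2.5^2I$.
- **(G3)** For every $w\in\mathbf T$, the eigenvalues of $\frac12(\bar wG+wG^*)$ are at most $\sqrt2+n^{-1/2}$, and their distribution function is within $n^{-1/2}$ of that of the semicircle law on $[-\sqrt2,\sqrt2]$.

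The last inequality in (G1) follows from the quarter-circle law, whose mean is $8/(3\pi)$. Property (G2) follows from strong convergence [10, Theorem A], since $H_1^2+H_2^2$ has limiting spectrum $[(\sqrt2-1)^2,(\sqrt2+1)^2]$. Property (G3) follows from eigenvalue rigidity [6, Theorem 2.2], applied on a $\frac1n$-net of $\mathbf T$.

**Proof of Theorem 1.1, given Theorem 2.2.** Put $t=1/(2\lambda)$ and $t_0=r^*(Y)$. The optimality conditions are
$$r^*(Y-A)\le t,\qquad\langle Y-A,A\rangle=t\,r(A).$$
Hence $A=0$ exactly when $t\ge t_0$. By (G1) we have $0.84\sqrt n\le t_0\le2\sqrt n$, which proves (a) with $\lambda_0=1/(2t_0)$. Note also that $\|G\|A=P_\rho G$, where $\rho=\|G\|r(A)\le r(G)\le\frac32$.

The optimality conditions give $\|A\|^2\le(t_0-t)r(A)$ and $\|A\|\ge\langle Y,A\rangle\ge t\,r(A)$. In case (b) we deduce
$$r(A)\le\frac{t_0-t}{t^2}\le\frac8{49t_0},$$
so $0<\rho\le\frac15$.

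In case (c), we have $\|G-P_\rho G\|_1\le t\|G\|\le n(\log n)^{-51}$. Let $\Pi$ be the spectral projector of $\frac12(G+G^*)$ for the eigenvalues above $\sqrt2-\eta^2/2$. By (G3), its rank has order $\eta^3n$. If $\rho<\sqrt2-\eta^2$, then $\langle\Pi,G-P_\rho G\rangle$ is at least a constant multiple of $\eta^5n=n(\log n)^{-50}$, a contradiction. So Theorem 2.2(b) applies. $\square$

Since $r^*$ is $2\sqrt n$-Lipschitz, concentration on the sphere shows that the ratio of $\lambda_0$ to its median tends to one in probability. Part (b) therefore also applies to deterministic choices of $\lambda$.

## 3 Disk outputs

We first show how to recognize a disk matrix from one of its normal vectors. The block matrix in the proof is the dual variable of [14, 7].

**Proposition 3.1.** *Suppose $r(A)=\rho>0$, and let $N$ be normal to the ball $\{r\le\rho\}$ at $A$, with*
$$\alpha^2I\preceq N^*N+NN^*\preceq\beta^2I,\qquad0<\alpha\le\beta.$$
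*Suppose $N$ has $k$ singular values less than $\xi=\alpha^2/(2\beta)$. Then, for every SDP-representor $Z$ and every $w\in\mathbf T$,*
$$\dim\ker S(A,Z)\ge n+k,\qquad\dim\ker F_A(w)\ge k.$$

**Proof.** The dual unit ball is the convex hull of the matrices $wvv^*$, for $w\in\mathbf T$ and unit vectors $v$. Hence $N$ is a finite sum $\sum w_jv_jv_j^*$, with $w_j\in\mathbf T$ and $\sum\|v_j\|^2=r^*(N)$. Normality means $\langle N,A\rangle=\rho\,r^*(N)$, which forces $F_A(w_j)v_j=0$ for each $j$. The matrix $X=\sum v_jv_j^*$ therefore satisfies
$$2\rho X=A^*N+AN^*.$$
The Hermitian and skew-Hermitian parts of $A$ have spectral norm at most $\rho$, so $A^*A+AA^*\preceq4\rho^2I$, as in [12]. We deduce $\|X\|_2\le\beta$.

Now consider
$$\Sigma=\sum_jq_{w_j}(v_j)q_{w_j}(v_j)^*=\begin{bmatrix}X&N\\N^*&X\end{bmatrix}\succeq0.$$
We can write $N=X^{1/2}CX^{1/2}$ for a contraction $C$. Both $N^*N$ and $NN^*$ are then at most $\beta X$, so $X\succeq\xi I$. Consequently $\sigma_j(N)\ge\xi\sigma_j(C)$ for each $j$, so at least $k$ singular values of $C$ are less than one, and
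$$\operatorname{rank}\Sigma=n+\operatorname{rank}(I-C^*C)\ge n+k.$$
Since $S(A,Z)\succeq0$, equation (2.1) implies $S(A,Z)\Sigma=0$. This proves the first inequality. For the second, intersect $\ker S(A,Z)$ with the $n$-dimensional space $q_w(\mathbf C^n)$. $\square$

The small singular values will come from symmetry. For $M\in\mathbf M^n$ and $y>0$, define
$$m_y(M)=\frac yn\operatorname{tr}(M^*M+y^2I)^{-1}.$$
For the identity map, the next result holds with equality, and is the usual equation behind the quarter-circle law. The comparison with other maps is in the spirit of Gromov's waist inequality [8].

**Lemma 3.2.** *Suppose the map $N\colon\mathbf M^n\to\mathbf M^n$ is nonexpansive and commutes with multiplication by complex units. Then $m=m_y(N(G))$ satisfies $\mathbb E(m^2+ym)\ge1$.*

**Proof.** By convolving with a radial mollifier and passing to the limit, we can assume that $N$ is smooth, with bounded first and second derivatives. Let $\partial_a,\bar\partial_a$ be the Wirtinger derivatives with respect to the entry $g_a$ of $G$. Differentiating $N(e^{i\theta}G)=e^{i\theta}N(G)$ gives
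$$N=\sum_a(g_a\partial_aN-\bar g_a\bar\partial_aN).$$
Put $U=(NN^*+y^2I)^{-1}$, $V=(N^*N+y^2I)^{-1}$ and $\Gamma=VN^*$, so that
$$d\Gamma=y^2V(dN)^*U-\Gamma(dN)\Gamma.$$
Gaussian integration by parts replaces $g_a$ by $\frac1n\bar\partial_a$, and $\bar g_a$ by $\frac1n\partial_a$. The second derivatives of $N$ cancel, and so, by cyclicity of the trace, do the terms containing two factors $\Gamma$. Thus
$$\begin{aligned}\mathbb E\operatorname{tr}\Gamma N&=\frac1n\sum_a\mathbb E\operatorname{tr}(\bar\partial_a\Gamma\,\partial_aN-\partial_a\Gamma\,\bar\partial_aN)\\&=\frac{y^2}n\sum_a\mathbb E\Big(\|U^{1/2}(\partial_aN)V^{1/2}\|^2-\|U^{1/2}(\bar\partial_aN)V^{1/2}\|^2\Big).\end{aligned}$$
The complex-linear part of the derivative, $E\mapsto\frac12(DN[E]-iDN[iE])$, is a contraction. The right-hand side is therefore at most $\frac{y^2}n\mathbb E(\operatorname{tr}U\operatorname{tr}V)=n\,\mathbb Em^2$. The left-hand side equals $n(1-y\,\mathbb Em)$. $\square$

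**Proof of Theorem 2.2(a).** Let $A=P_\rho G$ and $N=G-A$. By (G3), we have $r(A)=\rho$. The singular values of $\left[\begin{smallmatrix}A\\A^*\end{smallmatrix}\right]$ are at most $2\rho\le0.4$, so by (G2), Proposition 3.1 applies with $\alpha=0.01$ and $\beta=3$. Fix the constant $y=\xi^2/4$.

For each fixed $\rho$, the map $G\mapsto N$ satisfies the assumptions of Lemma 3.2. The function $m_y$ has Lipschitz constant $O(n^{-1/2})$, so the Gaussian Poincaré inequality gives $\operatorname{Var}m_y(N)=O(n^{-2})$. Hence $\mathbb Em_y(N)\ge\frac34$. By Chebyshev's inequality, with probability $1-O(1/n)$ we have $m_y(N)\ge\frac23$ for all multiples $\rho$ of $\frac1n$ in $(0,\frac15]$.

Combining (2.3) with $\|P_\rho G\|\le2\rho\sqrt n$ gives
$$\|P_\rho G-P_{\rho'}G\|^2\le8\sqrt n\,\|G\|\,|\rho-\rho'|.$$
So $m_y(N)\ge\frac12$ for all $\rho\in(0,\frac15]$. If $N$ has exactly $k$ singular values less than $\xi$, then
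$$\frac y2\le y\,m_y(N)\le\frac kn+\frac{y^2}{\xi^2}=\frac kn+\frac y4.$$
Proposition 3.1 gives the result, with $c=y/4$. $\square$

## 4 The central path

For the rest of the paper, fix $\rho\in[\sqrt2-\eta^2,\frac32]$, and set
$$\varepsilon=n^{-256},\qquad\mu=\frac{\varepsilon^2}{8n},\qquad d=\Big\lceil\log_2\frac{8n}\varepsilon\Big\rceil=O(\log n).$$
We now let $(A,Z)$ denote the unique minimizer of
$$\tfrac12\|A-G\|^2-\mu\log\det S(A,Z)$$
over the bounded open set where $S(A,Z)\succ0$, and we write $S=S(A,Z)$. Positivity implies $S\preceq4\rho I\preceq6I$.

Optimality in $Z$ says that the diagonal blocks of $S^{-1}$ are equal. Thus
$$S^{-1}=\begin{bmatrix}R&R^{1/2}CR^{1/2}\\R^{1/2}C^*R^{1/2}&R\end{bmatrix},\qquad R\succeq\tfrac16I,\quad\|C\|_2<1.\tag{4.1}$$
For $E\in\mathbf M^n$, put $|E|_R=\min\{\|R^{1/2}E\|,\|ER^{1/2}\|\}$.

**Lemma 4.2.** *There is a smooth convex function $b$ on $\{r<\rho\}$, independent of $G$, such that $G=A+\nabla b(A)$. Furthermore $\|A-P_\rho G\|\le\varepsilon/2$. If $\|G\|\le2\sqrt n$, then $\operatorname{tr}R\le8n^2/\varepsilon^2$, and the derivative $J$ of the map $G\mapsto A$ satisfies*
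$$\langle E,J^{-1}E\rangle\le10n\,|E|_R^2\qquad(E\in\mathbf M^n).$$

**Proof.** Let $b(A)=\min_Z\{-\mu\log\det S(A,Z)\}$. This function is convex, and is smooth by the implicit function theorem. Optimality gives $G=A+\nabla b(A)$, so $J=(I+\nabla^2b(A))^{-1}$. It also gives, for any pair $(A',Z')$,
$$\mu\operatorname{tr}\big(S^{-1}S(A',Z')\big)=2n\mu-\langle G-A,A'-A\rangle.$$
Take $A'=P_\rho G$, with an SDP-representor $Z'$. The left-hand side is nonnegative, and $\langle G-A',A-A'\rangle\le0$, so $\|A-A'\|^2\le2n\mu=\varepsilon^2/4$.

Taking instead $(A',Z')=(0,0)$ gives $2\rho\mu\operatorname{tr}R\le2n\mu+\|G\|^2/4$, and hence $\mu\operatorname{tr}R\le n$. Finally, holding $Z$ fixed gives an upper bound on the Hessian of $b$:
$$\langle E,\nabla^2b(A)E\rangle\le\mu\|S^{-1/2}\Phi_E(0)S^{-1/2}\|^2\le4\mu\|R^{1/2}ER^{1/2}\|^2\le4n|E|_R^2.$$
Since $\|E\|^2\le6|E|_R^2$, the result follows. $\square$

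The next lemma says that small singular values are unlikely if they can be changed by moving $A$ in directions with moderate $|E|_R$. The proof is a change of variables of the kind used in the Alexandrov–Bakelman–Pucci estimate.

**Lemma 4.3.** *Let $L$ be a fixed real-affine map from $\mathbf M^n$ to a space of complex matrices with at most $n^2$ rows and columns, whose linear part satisfies $\|L'(E)\|\le n\|E\|$. Fix $y,\delta>0$ and an integer $k\ge1$, and put*
$$M=L(A),\qquad K_1=y(MM^*+y^2I)^{-1/2},\qquad K_2=y(M^*M+y^2I)^{-1/2}.$$
*Consider the event that $\|G\|\le2\sqrt n$ and that*
$$\|K_1L'(E)K_2\|\ge\delta|E|_R$$
*for all $E$ in some $k$-dimensional real subspace, which may depend on $G$. This event has probability at most $2(10n^5y/\delta^2)^k$.*

**Proof.** Let $h$ be a primitive of $x\mapsto\arctan(x/y)$, and define
$$\Psi(A)=\tfrac12\operatorname{tr}h\left(\begin{bmatrix}0&L(A)\\L(A)^*&0\end{bmatrix}\right).$$
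This function is smooth and convex, and $\|\nabla\Psi\|\le2n^2$. The divided difference of $h'$ at the points $y\tan\alpha$ and $y\tan\beta$ is
$$\frac{\cos\alpha\cos\beta}y\cdot\frac{\alpha-\beta}{\sin(\alpha-\beta)}\ \ge\ \frac{\cos^2\alpha\cos^2\beta}y.$$
The standard formula for the second derivative of a trace function therefore gives
$$\langle E,\nabla^2\Psi(A)E\rangle\ge y^{-1}\|K_1L'(E)K_2\|^2.$$

Consider the smooth map
$$\Theta(G)=G+n^{-4}\nabla\Psi(A)=A+\nabla b(A)+n^{-4}\nabla\Psi(A).$$
It is injective, since $G\mapsto A$ is injective and the right-hand side is the gradient of a strictly convex function of $A$. Its Jacobian determinant is
$$\mathcal J=\det\big(I+n^{-4}J^{1/2}\nabla^2\Psi(A)J^{1/2}\big).$$
When $\|G\|\le2\sqrt n$, the Gaussian density at $\Theta(G)$ is at least half that at $G$, because $\|\Theta(G)-G\|\le2n^{-2}$. Changing variables shows that the expectation of $\mathcal J$ over this set is at most $2$.

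On the event in the statement, Lemma 4.2 and the minimax principle give $k$ eigenvalues of $J^{1/2}\nabla^2\Psi(A)J^{1/2}$ that are at least $\delta^2/(10ny)$. Hence $\mathcal J\ge(\delta^2/(10n^5y))^k$, and Markov's inequality completes the proof. $\square$

## 5 Matrices near the input

Define the regularized log-determinant
$$\Lambda_y(M)=\frac1{2n}\log\det(M^*M+y^2I),$$
whose derivative in $y$ is $m_y(M)$, and the function
$$\varphi(w)=\frac12\log(1+|w|^4)-\frac12+\frac{2\rho^2|w|^2}{(1+|w|^2)^2}.$$
The first term of $\varphi$ is subharmonic. The Laplacian of the last is $8\rho^2(1-4|w|^2+|w|^4)/(1+|w|^2)^4$, which exceeds $4$ when $|w|\le\frac14$. Thus
$$\varphi(w)-|w|^2\ \text{ is subharmonic for }|w|\le\tfrac14.\tag{5.1}$$

**Lemma 5.2.** *With probability tending to one, the following holds.*

- **(G4)** *$\Lambda_y(Q_G(w))=\varphi(w)+O(y)$, uniformly for $|w|\le\frac14$, $1\le\rho\le\frac32$ and $\eta\le y\le1$.*

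**Proof.** First fix the parameters. By rotation invariance we can take $w=s\ge0$, so
$$Q_G(s)=2\rho sI-\frac{1+s^2}{\sqrt2}H_1-i\,\frac{1-s^2}{\sqrt2}H_2.$$
Let $x$ be the operator obtained by replacing $H_1,H_2$ with free standard semicircular elements, and let $\nu$ be the symmetrized distribution of $|x|$. We use three published results.

First, by [10, (1.8)], the mean $\mathbb Em_y(Q_G(s))$ differs from $\int y(t^2+y^2)^{-1}d\nu(t)$ by $O(n^{-2}(1+y)^2y^{-7})$, for all $y>0$. Integrating from $y$ to infinity gives
$$\mathbb E\Lambda_y(Q_G(s))=\tfrac12\int\log(t^2+y^2)\,d\nu(t)+O(n^{-2}y^{-6}).$$

Secondly, $x$ has the $*$-distribution of a free sum in which one summand is circular with variance $(1-s^2)^2$. Hence $\nu$ is a free convolution with the semicircle law of that variance (see [9] and [4, §§2.3, 3.2]). By [3], its density is at most $1/(\pi(1-s^2))$. The first term on the right is therefore within $2y$ of $\int\log|t|\,d\nu(t)$.

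Thirdly, this last integral is the logarithmic potential, at the point $2\rho s$, of the Brown measure of $2\rho s-x$. That measure is uniform on the ellipse with semi-axes $a_\pm=(1\pm s^2)^2/\sqrt{1+s^4}$, by [4, §5]. The point $2\rho s$ lies inside the ellipse, so the potential equals
$$\log\frac{a_++a_-}2-\frac12+\frac{(2\rho s)^2}{a_+(a_++a_-)}=\varphi(s).$$

This proves the estimate in expectation. As a function of $G$, the quantity $\Lambda_y(Q_G(w))$ has Lipschitz constant $O(\eta^{-1}n^{-1/2})$. By Gaussian concentration, it is within $\eta$ of its mean except with probability at most $e^{-n}$. When $\|G\|_2\le3$, it has Lipschitz constant $O(1/\eta)$ in $(w,\rho,y)$. A union bound over a $\frac1n$-net finishes the proof. $\square$

Let $\Omega$ be the event that (G1)–(G4) hold. It does not depend on $\rho$. On $\Omega$ we have $\|G-P_\rho G\|\le(1-\rho/r(G))_+\|G\|$, so Lemma 4.2 gives
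$$\|A-G\|=O(\eta^2\sqrt n).\tag{5.3}$$

**Lemma 5.4.** *Let $\gamma=n^{-16}$. On $\Omega$, uniformly for $|w|\le\frac14$,*
$$\Lambda_\gamma(Q_A(w))=\varphi(w)+O\big((\log n)^{-4}\big).$$

**Proof.** The function $\Lambda_y$ has Lipschitz constant $1/(2y\sqrt n)$. By (5.3) and (G4), we have $\Lambda_y(Q_A(w))=\varphi(w)+O(y)$ for $\eta\le y\le1$.

Each singular value of $Q_A(w)$ below $\sqrt\eta$ contributes at least $\frac1{2n}\log\frac52$ to $\Lambda_{2\sqrt\eta}-\Lambda_{\sqrt\eta}$, so there are $O(\sqrt\eta\,n)$ of them. Each contributes $O(n^{-1}\log n)$ to $\Lambda_\eta-\Lambda_\gamma$, while every other singular value contributes at most $\eta/(2n)$. The total error is $O(\sqrt\eta\log n)$. $\square$

Although $R$ may have very large eigenvalues, it has few of them.

**Lemma 5.5.** *On $\Omega$, there is a subspace $\mathcal E\subset\mathbf C^n$ of codimension $O(n(\log n)^{-4})$ such that $e^*Re\le n^2\|e\|^2$ for all $e\in\mathcal E$.*

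**Proof.** Fix $w_0\in\mathbf T$, and let $\Pi$ be the spectral projector of $F_A(w_0)$ for the eigenvalues below $\eta$. By (G3), the matrix $F_G(w_0)$ has $O(\eta^{3/2}n)$ eigenvalues below $2\eta$. By (5.3) and the Hoffman–Wielandt inequality, $\operatorname{rank}\Pi=O(\eta^{3/2}n)$.

The matrix $B(w)=Q_A(w)+w_0\eta\Pi$ satisfies $\sigma_{\min}(B(w_0))\ge\eta$, and $\|B'(w)\|_2\le15$ for $|w|\le2$. Hence $\|B(w)^{-1}\|_2\le2/\eta$ for $|w-w_0|\le\eta/30$. Every vector $v$ satisfies
$$v=B(w)^{-1}Q_A(w)v+w_0\eta B(w)^{-1}\Pi v.$$
The holomorphic function $w_0\eta B(w)^{-1}\Pi$ has spectral norm at most $2$ on this disk. For $|w-w_0|\le\eta/60$, it is therefore within $2^{1-d}$ of its Taylor polynomial of degree $d$ at $w_0$. Each coefficient of that polynomial has rank at most $\operatorname{rank}\Pi$.

Let $\mathcal U$ be the sum of the ranges of these coefficients, as $w_0$ runs over an $\eta/60$-net of $\mathbf T$ with $O(1/\eta)$ points. Then
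$$\dim\mathcal U=O(d\sqrt\eta\,n)=O\big(n(\log n)^{-4}\big).$$
For $w\in\mathbf T$, we have $F_A(w)\preceq6I$, and (2.1) implies $\|v\|^2\le(\operatorname{tr}R)\,v^*F_A(w)v$. By Lemma 4.2 and the choice of $d$,
$$\operatorname{dist}(v,\mathcal U)\le\frac2\eta\|F_A(w)v\|+2^{1-d}\|v\|\le\frac6\eta\sqrt{v^*F_A(w)v}.$$

Finally, write the contraction in (4.1) as the average of two unitary matrices, and diagonalize each. This gives a decomposition $S^{-1}=\sum q_{w_j}(v_j)q_{w_j}(v_j)^*$, with $w_j\in\mathbf T$ and $R=\sum v_jv_j^*$. By (2.1), the compression of $R$ to $\mathcal E=\mathcal U^\perp$ has trace
$$\sum_j\operatorname{dist}(v_j,\mathcal U)^2\le\frac{36}{\eta^2}\operatorname{tr}(SS^{-1})\le n^2.\qquad\square$$

## 6 Nonsingular outputs

Han and Lewis characterize disk matrices by the existence of a *disk certificate*: a nonzero polynomial vector of degree less than $n$ annihilated by $Q_A$, with $\rho=r(A)$. We show that, outside an unlikely event, a near-null vector of $A$ extends to an approximate certificate of degree only $d$. Outside a second unlikely event, such a certificate contradicts (5.1).

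**Proposition 6.1.** *The probability that $\Omega$ holds and $\sigma_{\min}(A)\le\varepsilon$ is $O(n^{-300})$, uniformly in $\rho\in[\sqrt2-\eta^2,\frac32]$.*

**Proof.** Suppose both properties hold. Let $u,v$ be unit left and right singular vectors for $\sigma_{\min}(A)$, and put
$$z=(\rho I+Z)v,\qquad a=z^*v=q_0(v)^*S\,q_0(v)>0.$$

*Step 1: the number $a$ is small.* We have
$$\begin{bmatrix}0\\z\end{bmatrix}=S\,q_0(v)+\begin{bmatrix}Av\\0\end{bmatrix}.$$
Multiplying by $S^{-1/2}$ and using Lemma 4.2 gives
$$\|R^{1/2}z\|\le\sqrt a+\|R^{1/2}Av\|\le\sqrt6+\sqrt8\,n\le4n.$$
Apply Lemma 4.3 with $L(A)=A$, $y=\varepsilon$, $k=2$ and $\delta=\varepsilon^{1/8}/(8n)$. For $E=\zeta uz^*$, with $\zeta\in\mathbf C$, we have
$$|E|_R\le4n|\zeta|,\qquad\|K_1EK_2\|\ge|u^*K_1EK_2v|\ge\tfrac12a|\zeta|.$$
Outside an event of probability $2(640n^7\varepsilon^{3/4})^2=O(n^{-370})$, we therefore have $a\le\varepsilon^{1/8}=n^{-32}$.

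*Step 2: an approximate certificate.* Let $x_0=R^{-1/2}v$, and define
$$x(w)=(I-wC^*)^{-1}x_0,\qquad v(w)=R^{1/2}x(w).$$
Taking a Schur complement in (4.1) gives
$$q_w(v(w))^*S\,q_w(v(w))=|w|^2\|x(w)\|^2+\|(I-C^*C)^{-1/2}x_0\|^2.$$
Setting $w=0$ shows that the last term equals $a$, and hence $\|x_0\|^2\le a$. For $|w|\le\frac14$, the whole expression is then at most $2a$, so (2.1) gives $\|Q_A(w)v(w)\|\le4\sqrt a$.

The Taylor coefficients of $v(w)$ have norm at most $3n\sqrt a/\varepsilon$, and $\|Q_A(w)\|_2\le4$ for $|w|\le\frac14$. The Taylor polynomial $v_d$ of degree $d$ therefore satisfies
$$\|Q_A(w)v_d(w)\|\le5\sqrt a\le5n^{-16}\quad(|w|\le\tfrac14),\qquad\|v_d(0)\|=1.$$

Let $\mathcal P_d$ be the space of polynomial $n$-vectors of degree at most $d$, with the Euclidean norm on their coefficients. We now redefine $L$ by
$$L(A)\colon\mathcal P_d\to\mathcal P_{d+2},\qquad(L(A)p)(\zeta)=Q_A(\zeta/4)p(\zeta).$$
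This is a shortened and weighted version of the matrix $\Delta(A)$ of [11], and it satisfies the assumptions of Lemma 4.3. Put $M=L(A)$ and $y=5n^{-16}$. Parseval's identity, applied to $v_d(\zeta/4)$, shows that $M$ has a unit right singular vector $p$ with singular value at most $y$.

*Step 3: an approximate inverse.* Choose $\zeta_0\in\mathbf T$ maximizing $\|p(\zeta)\|$, and set
$$g=\frac{p(\zeta_0)}{\|p(\zeta_0)\|},\qquad f(\zeta)=g^*p(\zeta).$$
Then $\max_{\mathbf T}|f|=|f(\zeta_0)|\ge1$. By Bernstein's inequality, $|f|\ge\frac12$ on the closed disk $D$ with center $(1-\frac1{4d})\zeta_0$ and radius $\frac1{4d}$.

Apply Lemma 4.3 with $\delta=n^{-4}$ and $k=100$, and exclude the resulting event, whose probability is at most $2(50n^{-3})^{100}$. For $e$ in the subspace $\mathcal E$ of Lemma 5.5, we have $|eg^*|_R\le n\|e\|$. Hence the real-linear map
$$e\mapsto K_1L'(eg^*)K_2\qquad(e\in\mathcal E)$$
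has norm at most $n^{-3}$ on a real subspace $\mathcal V$ of codimension less than $100$ in $\mathcal E$. The complex subspace $\mathcal E'=\mathcal V\cap i\mathcal V$ has codimension $O(n(\log n)^{-4})$ in $\mathbf C^n$.

The vector $p$ is an eigenvector of $K_2$ with eigenvalue at least $1/\sqrt2$, and
$$fe=-\tfrac12\big(L'(eg^*)-iL'(ieg^*)\big)p.$$
We deduce $\|K_1(fe)\|\le2n^{-3}\|e\|$ for all $e\in\mathcal E'$. The polynomial vector
$$p_e=M^*(MM^*+y^2I)^{-1}(fe)$$
depends complex-linearly on $e$, and satisfies
$$\|p_e\|\le y^{-1}\|K_1(fe)\|\le n^{13}\|e\|,\qquad\|Mp_e-fe\|=\|K_1^2(fe)\|\le2n^{-3}\|e\|.$$

Define $V(\zeta)\colon\mathcal E'\to\mathbf C^n$ by $V(\zeta)e=p_e(\zeta)/f(\zeta)$. This function is holomorphic near $D$. Evaluation of a polynomial in $\mathcal P_{d+2}$ at a point of $D$ has norm at most $\sqrt{d+3}$. So, denoting the inclusion of $\mathcal E'$ by $\iota$, we obtain
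$$\|V(\zeta)\|_2\le n^{14},\qquad\|Q_A(\zeta/4)V(\zeta)-\iota\|_2\le n^{-2}\qquad(\zeta\in D).\tag{6.2}$$

*Step 4: the contradiction.* For $\zeta\in D$, let
$$H=Q_A(\zeta/4)^*Q_A(\zeta/4)+\gamma^2I.$$
By (6.2), we have $V^*HV=I+O(n^{-2})$ in spectral norm, so $\log\det V^*HV=O(1/n)$. On the other hand,
$$\det V^*HV=\det V^*V\cdot\det H_V,$$
where $H_V$ is the compression of $H$ to the range of $V$. That range has codimension $O(n(\log n)^{-4})$, and the eigenvalues of $H$ lie in $[n^{-32},17]$. By interlacing,
$$\log\det H-\log\det H_V=O\big(n(\log n)^{-3}\big).$$
Combining these estimates with Lemma 5.4 gives
$$\varphi(\zeta/4)+\frac1{2n}\log\det V(\zeta)^*V(\zeta)=O\big((\log n)^{-3}\big)\qquad(\zeta\in D).$$

By the Cauchy–Binet formula, $\det V^*V$ is a sum of squared moduli of holomorphic functions, so its logarithm is subharmonic. By (5.1), the mean of the left-hand side over the boundary of $D$ then exceeds its value at the center by at least $(16d)^{-2}$. Since $d=O(\log n)$, this is impossible for large $n$.

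Hence $G$ must lie in one of the two excluded events. $\square$

**Proof of Theorem 2.2(b).** Choose an $\varepsilon/n$-net of the interval $[\sqrt2-\eta^2,\frac32]$ with at most $n^{257}$ points. By Proposition 6.1 and Lemma 4.2, with probability at least $\mathbb P(\Omega)-O(n^{-43})$, the event $\Omega$ holds and $\sigma_{\min}(P_\rho G)\ge\varepsilon/2$ at every point of the net. Inequality (2.3) then gives $\sigma_{\min}(P_\rho G)\ge\varepsilon/4\ge n^{-257}$ throughout the interval. $\square$

The logarithmic loss in Theorem 1.1 comes from Step 4, where the errors in Lemmas 5.4 and 5.5 must be small compared with the area of $D$. We have not removed it.

**Question 6.3.** Is there a constant $\lambda_*$ such that the probability of a disk output tends to one when $\lambda\sqrt n$ is fixed below $\lambda_*$, and to zero when it is fixed above?
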